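# Identifying the tiers of total and partial strictly 2-local tier-based functions online

Claude

*Autonomous unpublished manuscript*

## Abstract

Tier-based functions model long-distance phonological processes, and learning one normally involves discovering its tier. The best published method for Output Tier-based Strictly 2-Local functions uses quadratic time and data, stores its whole sample, and requires the target to be total. We give an online learner that identifies the canonical tier of every such function, total or partial, from positive examples alone. It uses linear time, quadratic data, and polynomial memory independent of the number of examples. It also recovers the function and its domain, and this part works for every fixed window size. The learner needs the informative examples to recur, and we prove that this is unavoidable. If they recur in $R$ rounds and the target's transducer has depth $d$, the optimal memory is $|\Sigma|^{d/R}$ up to polynomial factors, where $\Sigma$ is the input alphabet. The quadratic data bound is optimal as well.

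## 1 Introduction

Phonological patterns can largely be described by finite-state devices (Kaplan and Kay, 1994), but positive examples do not suffice to identify arbitrary regular languages (Gold, 1967). This has motivated the study of smaller classes. For long-distance patterns, a successful restriction is to measure locality on a *tier*, a subset of the alphabet outside of which symbols are skipped (Heinz et al., 2011).

The learning of tier-based languages is well developed. Their tiers can be induced efficiently (Jardine and McMullin, 2017), and this can be done *online*, by a learner that handles one example at a time without storing the sample (Lambert, 2021; see also Johnson and De Santo, 2024).

Less is known about functions. Burness and McMullin (2019) gave the first tier learner for the Output Tier-based Strictly 2-Local (OTSL$_2$) functions. Theorem 1 of Burness and McMullin (2021) improves on it, identifying the canonical tier of any total OTSL$_2$ function in $\mathcal O(|S|^2)$ time and $\mathcal O(|\mathcal F|^2)$ data, for a sample $S$ and a target transducer $\mathcal F$. Those authors leave online learning and partial functions open. They suggest that partial functions may call for extra information, as when the general transducer learner of Oncina et al. (1993) is supplied with the domain (Oncina and Varó, 1996).

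This paper strengthens their theorem in both respects. Our learner needs neither totality nor extra information, and it works online in polynomial memory. Its runtime is linear in the amount of data, and its characteristic set remains quadratic (Theorem 1). To manage with so little memory, it must encounter that set several times. We determine how repetition trades against memory by proving a lower bound that holds for every learner (Theorem 2). In particular, a learner that cannot rely on repetition needs exponential memory, even for total functions. Related memory questions have been studied for continual PAC learning, where extra passes also save memory (Chen et al., 2022), and for streams of positive examples from regular languages (Flammarion et al., 2026).

Section 2 gives the definitions and the learning criterion. Section 3 explains how to estimate the prefix function while retaining only a small part of a prefix tree. Section 4 extracts the tier and proves the main theorem. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

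## 2 Preliminaries

### 2.1 Notation

The input and output alphabets are $\Sigma$ and $\Delta$, with $|\Sigma|\ge2$. We write $\lambda$ for the empty string, $\ltimes$ for the end marker, $\Sigma^{\le j}$ for the strings of length at most $j$, and $\mathtt{lcp}$ for the longest common prefix. If $x$ is a prefix of $y$, then $x^{-1}y$ is the remainder of $y$. The string $\mathtt{suff}^j_T(y)$ consists of the last $j$ symbols of $y$ that belong to $T$, or all of them if there are fewer. Strings are ordered by length and then alphabetically.

A *function* $f$ maps a nonempty subset of $\Sigma^*$ into $\Delta^*$. We identify it with its set of input-output pairs and write $\bot$ for undefined values. The size $|S|$ of a set or sequence of pairs is the sum of $|w|+|y|+1$ over its members $(w,y)$. A string is *live* if it is a prefix of a member of $\mathrm{dom}(f)$.

**Definition 1.** Prefix function, tails and contributions (after Chandlee et al., 2015)

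*For live $v$, let*
$$f^p(v)=\mathtt{lcp}\{f(vr)\mid vr\in\mathrm{dom}(f)\},$$
$$\mathtt{tails}(v)=\{(r,\ f^p(v)^{-1}f(vr))\mid vr\in\mathrm{dom}(f)\}.$$
*For $\sigma\in\Sigma$, let $\mathtt{cont}(\sigma,v)=f^p(v)^{-1}f^p(v\sigma)$ if $v\sigma$ is live. Let $\mathtt{cont}(\ltimes,v)=f^p(v)^{-1}f(v)$ if $v\in\mathrm{dom}(f)$. In all other cases, $f^p$ and $\mathtt{cont}$ take the value $\bot$.*

Live strings are *tail-equivalent*, written $v\sim v'$, if they have the same tails. Tails determine all subsequent contributions, and are in turn obtained by concatenating them. Hence
$$v\sim v'\iff \mathtt{cont}(x,vr)=\mathtt{cont}(x,v'r)\ \text{ for all } r\in\Sigma^*,\ x\in\Sigma\cup\{\ltimes\}.\tag{1}$$

### 2.2 Total and partial tier-based functions

The window size $k\ge2$ is a fixed constant throughout.

**Definition 2.** OTSL$_k$ function

*A function $f$ is OTSL$_k$ if there is a set $T\subseteq\Delta$, called a tier for $f$, such that for all live $v,v'$,*
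$$\mathtt{suff}^{k-1}_T(f^p(v))=\mathtt{suff}^{k-1}_T(f^p(v'))\implies v\sim v'.$$

For total functions, this is the definition of Burness and McMullin (2019). For partial functions, the tier suffix also determines which continuations are allowed. When $k=2$, one tier contains all the others, and it is called the *canonical tier*. Burness and McMullin (2019) established its existence, and Lemma 7 confirms it for partial functions.

The *canonical transducer* $\mathcal F$ of $f$ has the $\sim$-classes $[v]$ as states. It starts in $[\lambda]$ by writing $f^p(\lambda)$. When $v\sigma$ is live, it moves from $[v]$ to $[v\sigma]$ on $\sigma$ and writes $\mathtt{cont}(\sigma,v)$. Its final output at $[v]$ is $\mathtt{cont}(\ltimes,v)$. Thus it has written $f^p(v)$ after reading $v$, and it computes exactly $f$. We use the following measures:

- $n$ is the number of states. By Definition 2, $n\le\nu$, where $\nu=\sum_{i<k}|\Delta|^i$.
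- $|\mathcal F|$ is the number of states and transitions plus the total length of all outputs.
- $\ell$ is the greatest length of an initial, transition or final output, or 1 if all are empty.

The least string in a class is its *access string*, and $X_f$ is the set of access strings. This set is prefix-closed, since replacing a prefix by a smaller equivalent string yields a smaller equivalent string. The *depth* $d$ is the greatest length of an access string, so $d+1\le n\le\nu$.

### 2.3 Online learners

A *stream* for $f$ is a sequence of pairs of $f$, in any order and with repetitions allowed. An *online learner* knows $\Sigma$, $\Delta$ and $k$. It computes its new memory from its old memory and the current pair, and it computes its guess from its memory alone. The current pair is read-only input and does not count as memory.

**Definition 3.** Identification in rounds

*A learner identifies the canonical tier (or transducer) of a class of functions in $R$ rounds if each $f$ in the class has a finite* characteristic set *$C_f\subseteq f$ with the following property. The learner's guess is correct after any finite stream for $f$ that can be cut into $R$ consecutive segments, each containing all of $C_f$.*

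The segments are called *rounds*. The learner is not told where they end, and they may contain any other pairs of $f$. Since the last round can be extended, the guess remains correct from then on. With $R=1$ and unlimited memory, this is the characteristic-set condition used for batch learners (de la Higuera, 1997). Larger $R$ gives a quantitative version of learning from *fat text*, in which every example recurs infinitely often (Osherson et al., 1986).

We measure time on a random-access machine whose words hold a symbol, a counter or a pointer. The notation $\mathcal O^*$ suppresses factors polynomial in $|\Sigma|$ and $|\Delta|$.

## 3 Estimating the prefix function online

Burness and McMullin (2021) build the prefix tree of the whole sample and trust a node when all of its outgoing transitions are attested. An online learner cannot afford this tree, and for a partial function there may be no such node. We instead keep a small, changing part of the tree whose contents become correct from the root downward.

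### 3.1 Locating the useful information

**Definition 4.** Signature

*The signature $\mathtt{sig}(v)$ is the table of values $\mathtt{cont}(x,vr)$, indexed by $r\in\Sigma^{\le k-2}$ and $x\in\Sigma\cup\{\ltimes\}$.*

For $k=2$, a signature lists just the $|\Sigma|+1$ contributions at $v$. Comparing states by their behaviour up to a bounded length goes back to Biermann and Feldman (1972). In our setting the comparison is exact, and it does not require knowledge of the tier.

**Lemma 1.** Signatures determine states

*If $f$ is OTSL$_k$ and $v,v'$ are live, then $v\sim v'$ if and only if $\mathtt{sig}(v)=\mathtt{sig}(v')$.*

*Proof.* The forward direction follows from (1). Suppose that $v\not\sim v'$, and let $T$ be a tier. By (1), there is a shortest $r=r_1\cdots r_j$ such that $\mathtt{cont}(x,vr)\ne\mathtt{cont}(x,v'r)$ for some $x$. At least one of $vr$ and $v'r$ is live. By minimality, each letter $r_i$ makes the same contribution $y_i$ in both strings, so both are live.

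Suppose that some $y_i$ contains no symbol of $T$. Then $vr_1\cdots r_{i-1}\sim vr_1\cdots r_i$ by Definition 2, and likewise for $v'$. By (1), deleting $r_i$ from $r$ preserves both of the differing contributions, contrary to minimality.

Each $y_i$ therefore contains a tier symbol. If $j\ge k-1$, then $f^p(vr)$ and $f^p(v'r)$ have the same last $k-1$ tier symbols. This gives $vr\sim v'r$, a contradiction. So $j\le k-2$, and the signatures differ. □

**Lemma 2.** Two short witnesses

*For each live $v$ there are $r_1,r_2$, possibly equal, such that*
$$vr_1,vr_2\in\mathrm{dom}(f)\quad\text{and}\quad\mathtt{lcp}\{f(vr_1),f(vr_2)\}=f^p(v).$$
*The run on each $r_i$ from $[v]$ consists of at most two cycle-free paths and one further transition. In particular, $|r_i|\le2n-1$.*

*Proof.* Consider the run from $[v]$ belonging to a member $(r,y)$ of $\mathtt{tails}(v)$. If none of its transitions writes anything, removing its cycles preserves its last state and hence $y$. Otherwise, keep the first transition that writes something, and remove the cycles before it and after it. This preserves the last state and the first symbol of $y$.

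The outputs in $\mathtt{tails}(v)$ have longest common prefix $\lambda$. So either one of them is empty, or two begin with different symbols. Shorten the corresponding runs as above, taking $r_1=r_2$ in the first case. □

### 3.2 Maintaining a bounded prefix tree

The learner has a parameter $h$, with $1\le h\le\nu$, that controls how far ahead it looks. It keeps a prefix-closed set $X$ of at most $\nu$ candidate access strings, initially $\{\lambda\}$. It *watches* the strings in
$$W(X)=X\cdot\Sigma^{\le h+k-1}.$$
Each watched string $v$ has two cells, both initially $\bot$. The cell $\mathtt{pre}[v]$ estimates $f^p(v)$, and $\mathtt{val}[v]$ estimates $f(v)$. The cells of unwatched strings are read as $\bot$.

The *estimated contributions* at $v$ are $\mathtt{pre}[v]^{-1}\mathtt{pre}[v\sigma]$ for $\sigma\in\Sigma$ and $\mathtt{pre}[v]^{-1}\mathtt{val}[v]$ for $\ltimes$. Each is $\bot$ if its second cell is $\bot$. Using them in Definition 4 gives the estimated signature $\mathtt{esig}(v)$, which depends only on the cells of $v\Sigma^{\le k-1}$.

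```
Data: the current memory and one pair (w, y)
Result: the new memory
Function update(w, y):
  if |w| > 3ν + k then return
  // record the pair
  for each prefix v of w with v ∈ W(X) do
    if pre[v] = ⊥ then pre[v] ← y else pre[v] ← lcp{pre[v], y}
  if w ∈ W(X) then val[w] ← y
  // rebuild the candidates
  X' ← {λ};  queue ← the letters of Σ in alphabetical order
  while queue is not empty do
    remove the first string v from queue
    if pre[v] ≠ ⊥ and |X'| < ν and esig(v) ≠ esig(x) for all x ∈ X' then
      add v to X'
      append vσ to queue for each σ ∈ Σ, in alphabetical order
  delete the cells of W(X) − W(X')
  create cells holding ⊥ for W(X') − W(X)
  X ← X'
```
**Algorithm 1:** Online prefix function estimation

The set $W(X)$ is always prefix-closed. Every pair recorded in the current cell $\mathtt{pre}[v\sigma]$ or $\mathtt{val}[v]$ has therefore been recorded in $\mathtt{pre}[v]$ too, so the estimated contributions are well defined.

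The breadth-first use of longest common prefixes follows Chandlee et al. (2015). The table of signatures resembles the observation tables of query learning (Angluin, 1987; Vilar, 1996). Here, however, the learner cannot ask for the value of a cell and cannot tell which cells are already correct.

## 4 Identifying the tier

### 4.1 Overview of the process

After each update, the learner guesses a transducer. Its states are the members of $X$, its initial state is $\lambda$, and its initial output is $\mathtt{pre}[\lambda]$. Its other outputs are the estimated contributions. If $\mathtt{pre}[v\sigma]\ne\bot$, the transition from $v$ on $\sigma$ leads to the least $x\in X$ with $\mathtt{esig}(x)=\mathtt{esig}(v\sigma)$, provided there is one. Otherwise the transition is absent. While $\mathtt{pre}[\lambda]=\bot$, the guess is arbitrary.

For $k=2$, the learner passes this transducer to Algorithm 2. The strategy of starting from $\Delta$ and removing symbols that cause conflicts is due to Burness and McMullin (2019). We apply it to the guessed transducer and restart from $\Delta$ each time, so early mistakes have no lasting effect.

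```
Data: a transducer with initial state q0 and initial output y0
Result: a set H ⊆ Δ
Function extract_tier:
  H ← Δ
  loop
    E ← the pairs reachable from (q0, suff¹_H(y0)), where a transition
         from q to q' writing y leads from (q, t) to (q', suff¹_H(t·y))
    if some t ∈ H occurs in E with two different states
      then H ← H − {t}
      else return H
```
**Algorithm 2:** Tier extraction

For example, let $\Sigma=\Delta=\{\text{s},\text{ʃ},\text{o}\}$, and let $f$ make every sibilant agree with the first one. Then $X_f=\{\lambda,\text{s},\text{ʃ}\}$. Algorithm 2 removes o, which can be the last symbol written in all three states, and keeps the sibilants. If $f$ is restricted to words containing a sibilant, the only change in $\mathcal F$ is that the initial state loses its final output. The learner captures this because $\mathtt{val}[\lambda]$ and $\mathtt{val}[\text{o}]$ are never filled.

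### 4.2 Proofs of correctness and efficiency

**Lemma 3.** Linear time and bounded memory

*On any stream $S$ for $f$, the learner uses $\mathcal O^*(\ell\,|\Sigma|^h)$ words of memory. Its total time, including a guess after every pair, is $\mathcal O^*(|\Sigma|^h|S|)$.*

*Proof.* At most $2\nu|\Sigma|^{h+k-1}$ strings are watched, each of length $\mathcal O^*(1)$. Each filled cell holds a prefix of $f(w)$ for some $|w|\le3\nu+k$, and hence at most $(3\nu+k+2)\ell$ symbols. A pair $(w,y)$ overwrites $\mathcal O^*(1)$ cells, each with a prefix of $y$.

To avoid rereading long strings, we keep the reversals of all stored strings in one trie with reference counts. Each stored string has an array listing the trie nodes of its suffixes. Each node lists the distinct symbols of its suffix in order of last occurrence. Inserting a string $y'$ takes $\mathcal O^*(|y'|+1)$ time and space, and the cost of deleting it is charged to its insertion. This gives the memory bound and a total cost of $\mathcal O^*(|S|)$ for recording pairs.

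An estimated contribution is a suffix, of known length, of a stored string. Its trie node is thus available by an array lookup, and guesses represent their outputs by these nodes. Two contributions are equal exactly when their nodes coincide, and the last $H$-symbol of a contribution can be read from its node.

The rebuild examines at most $\nu|\Sigma|$ strings. Algorithm 2 performs at most $|\Delta|+1$ searches of a graph with at most $\nu(|\Delta|+1)$ vertices. Rebuilding and guessing therefore cost $\mathcal O^*(1)$ per pair. Adjusting the watched set costs $\mathcal O^*(|\Sigma|^h)$ per pair, apart from the deletions already charged. □

**Definition 5.** Characteristic set

*For each live $v\in X_f\Sigma^{\le k}$, the set $C_f$ contains:*

1. *the pairs $(vr_1,f(vr_1))$ and $(vr_2,f(vr_2))$ for one choice of $r_1,r_2$ as in Lemma 2;*
2. *the pair $(v,f(v))$, if $v\in\mathrm{dom}(f)$.*

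**Lemma 4.** Quadratic data

*The set $C_f$ has at most $6n|\Sigma|^k$ pairs and size $\mathcal O(|\Sigma|^kn|\mathcal F|)$. None of its pairs is rejected by the length test of Algorithm 1.*

*Proof.* There are at most $2n|\Sigma|^k$ choices of $v$, each supplying at most three pairs. Each input has length at most $(n-1)+k+(2n-1)<3\nu+k$. The run on an access string is cycle-free, so the run on each input consists of at most three cycle-free paths and $k+1$ further transitions. Its output thus has length at most $(k+4)|\mathcal F|$. □

Call $v$ *settled* if $\mathtt{pre}[v]=f^p(v)$ and $\mathtt{val}[v]=f(v)$, where either value may be $\bot$.

**Lemma 5.** Evidence retention

*Suppose that $v\in X_f\Sigma^{\le k}$ is watched at all times from the start of some round. Once that round's occurrences of the pairs in $C_f$ have been recorded, $v$ is settled and remains so.*

*Proof.* If $v$ is not live, no pair ever fills its cells. Otherwise, $\mathtt{pre}[v]$ is the longest common prefix of some outputs $f(vr)$, so it extends $f^p(v)$. These outputs include the two witnesses of Definition 5, so it equals $f^p(v)$. The cell $\mathtt{val}[v]$ can only ever receive $f(v)$, and it has done so if $v\in\mathrm{dom}(f)$. □

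**Lemma 6.** Transducer convergence

*After $R$ rounds with $Rh\ge d+1$, the guessed transducer is $\mathcal F$.*

*Proof.* We show by induction on $r$ that, at the end of round $r$ and at all later times,
$$X\cap\Sigma^{\le rh}=X_f\cap\Sigma^{\le rh}.\tag{2}$$
For $r=0$, both sides are $\{\lambda\}$.

Assume (2) for $r$, and take $v\in X_f\cup X_f\Sigma$ with $|v|\le(r+1)h$. Removing the last $\min(h,|v|)$ letters of $v$ leaves a member of $X_f$ of length at most $rh$. By (2), this string stays in $X$ from the start of round $r+1$. All of $v\Sigma^{\le k-1}$ therefore stays watched, and this set is contained in $X_f\Sigma^{\le k}$. By Lemma 5,
$$\mathtt{pre}[v]=f^p(v)\quad\text{and}\quad\mathtt{esig}(v)=\mathtt{sig}(v)\tag{3}$$
at the last rebuild of round $r+1$ and at all later times.

Consider that rebuild or any later one. The queue yields strings in increasing order. We claim that a queued string $v$ of length at most $(r+1)h$ is accepted exactly when $v\in X_f$. Suppose this holds for the strings before $v$. Since $X_f$ is prefix-closed, $X'$ then consists of exactly the access strings preceding $v$, and $v\in X_f\Sigma$. So (3) applies to $v$ and to all members of $X'$.

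- If $v\in X_f$, then $v$ is live, $|X'|<n\le\nu$, and the signature of $v$ is new by Lemma 1. It is accepted.
- If $v\notin X_f$, then either $v$ is not live or it has the signature of an earlier access string. It is rejected.

This proves the claim, and prefix-closure of $X_f$ now gives (2) for $r+1$.

When $Rh\ge d+1$, equation (2) shows that $X$ has no string of length $d+1$. Since $X$ is prefix-closed, $X=X_f$. Equation (3) now holds on all of $X_f\cup X_f\Sigma$. Thus all outputs are correct, exactly the right transitions are present, and Lemma 1 shows that they have the right destinations. □

**Lemma 7.** Tier convergence

*Given the canonical transducer of a total or partial OTSL$_2$ function $f$, Algorithm 2 returns a tier for $f$ that contains every tier for $f$.*

*Proof.* By induction on the length of $v$, the computed set is
$$E=\{([v],\mathtt{suff}^1_H(f^p(v)))\mid v\text{ live}\}.$$
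Let $T$ be any tier. Initially $T\subseteq H$. Suppose this inclusion holds when $t$ is removed. There are then live strings $v\not\sim v'$ such that $f^p(v)$ and $f^p(v')$ both have $t$ as their last $H$-symbol. If $t$ belonged to $T$, it would also be their last $T$-symbol, contradicting Definition 2. So $T\subseteq H$ throughout.

At termination, suppose that $\mathtt{suff}^1_H(f^p(v))=\mathtt{suff}^1_H(f^p(v'))=t$. If $t\in H$, the halting condition gives $v\sim v'$. If $t=\lambda$, both $T$-suffixes are also empty, and again $v\sim v'$. Hence $H$ is a tier. □

**Theorem 1.** *For $1\le h\le\nu$, the learner identifies the canonical tier and the canonical transducer of every OTSL$_2$ function, total or partial, in $\lceil(d+1)/h\rceil$ rounds. It uses $\mathcal O^*(|\Sigma|^h|S|)$ time, $\mathcal O^*(\ell\,|\Sigma|^h)$ words of memory, and a characteristic set of size $\mathcal O(|\Sigma|^2n|\mathcal F|)$.*

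*For every fixed $k\ge2$, it identifies the canonical transducer of every total or partial OTSL$_k$ function within the same bounds, with $|\Sigma|^k$ in place of $|\Sigma|^2$.*

*Proof.* Combine Lemmata 3, 4, 6 and 7. □

**Corollary 1.** *With $h=1$, the canonical tier of every total or partial OTSL$_2$ function is identified online in $d+1$ rounds, using $\mathcal O^*(|S|)$ time and $\mathcal O^*(|\mathcal F|)$ words of memory. It is also identified in $\mathcal O^*(|S|)$ time from any batch sample $S$ with $C_f\subseteq S\subseteq f$.*

*Proof.* The first claim follows from $\ell\le|\mathcal F|$. For the second, present the sample $|\Delta|+1\ge d+1$ times. □

## 5 Bounding memory and data from below

Taking $h=\lceil(d+1)/R\rceil$ in Theorem 1 gives identification in $R$ rounds with memory about $|\Sigma|^{d/R}$. To show that this cannot be improved, we construct functions whose tier is decided at the end of a long, hidden input path. The difficulty is that an OTSL$_2$ transducer announces its state in its output. The construction must keep any single example from giving the path away.

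### 5.1 Building the hard functions

Fix integers $K,g\ge1$ and an alphabet $\Gamma$ containing 0 and 1, and put $D=Kg+1$. A *key* is a string
$$u=u_1\cdots u_K\beta,\qquad u_j\in\Gamma^g,\quad\beta\in\{\lambda,0\}.$$
We call $u_j$ its $j$th *block* and write $u_{\le j}=u_1\cdots u_j$. A *$j$-rival* of $u$ is a key that first differs from $u$ in block $j$.

We define two families of functions $f_u$. For the **total family**, $K$ is even and $\Sigma=\Gamma\cup\{\#\}$ with $\#\notin\Gamma$. Position $i\le D$ has *colour* $A$ if $\lceil i/g\rceil$ is odd, and colour $B$ otherwise. So consecutive blocks have opposite colours, and position $D$ has colour $A$.

The alphabet $\Delta$ contains $\Sigma$ and further distinct symbols $e$, $z$ and $a_i,b_i,p_i$ for $1\le i\le D$. It may also contain unused symbols. Put $\pi_i=p_i$ for $i<D$, and $\pi_D=p_Dz$. For each layer $1\le i\le D$, the transducer has one state on each of three *tracks*, $A$, $B$ and $P$:

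| state $q$ | $\mathrm{in}(q)$ | $\mathrm{owe}(q)$ | final output |
|---|---|---|---|
| $A_i$ | $a_i$ | $b_i\pi_i$ | $\lambda$ |
| $B_i$ | $a_ib_i$ | $\pi_i$ | $\pi_i$ |
| $P_i$ | $a_ib_i\pi_i$ | $\lambda$ | $\lambda$ |

There is also an initial state $P_0$ in layer 0, with $\mathrm{owe}(P_0)=\lambda$, and a sink $Z$. Both have final output $\lambda$. The initial output is $z$. The transitions are as follows.

1. On $x\in\Gamma$, a state $q$ in layer $i<D$ moves to a state $q'$ in layer $i+1$ and writes $\mathrm{owe}(q)\,x\,\mathrm{in}(q')$. Tracks $A$ and $B$ are preserved. From $P_i$, the next state is $P_{i+1}$ if $x$ is the $(i+1)$th letter of $u$. Otherwise its track is the colour of position $i+1$.
2. On $x\in\Gamma$, a state $q$ in layer $D$ moves to $Z$ and writes $\mathrm{owe}(q)\,xe$.
3. On $\#$, a state $q\ne Z$ moves to $Z$. It writes $\#e$ if it is on track $B$, and $\mathrm{owe}(q)\,\#e$ otherwise.
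4. On any $x\in\Sigma$, the state $Z$ loops and writes $xe$.

For the **partial family**, $K$ is arbitrary and $\Sigma=\Gamma$. Every position has colour $A$, rule 3 and track $B$ are dropped, and $P_0,\dots,P_D$ have no final output. The domain of $f_u$ then consists of the strings that are not prefixes of $u$.

**Lemma 8.** The tier reveals $\beta$

*In both families, $f_u$ is OTSL$_2$, with depth at most $D+1$, $\ell\le5$ and $D\le|\mathcal F|=\mathcal O(D|\Sigma|)$. Its canonical tier is $\Delta$ if $\beta=\lambda$, and $\Delta-\{z\}$ if $\beta=0$.*

*Proof.* Every state has an accepted continuation, and the outputs of its accepted continuations have longest common prefix $\lambda$. For $A_i$ and $Z$, this is because the final output is empty. For $B_i$, compare stopping with reading $\#$. For $P_i$, compare reading 0 with reading 1.

The transducer has therefore written exactly $f_u^p(v)$ after reading $v$. Strings that reach the same state are tail-equivalent, so $\mathcal F$ is a quotient of its reachable part, with the same outputs. This gives the upper bounds. Also $|\mathcal F|\ge D$, since every $a_i$ occurs in some output.

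The last symbol written other than $z$ identifies the state: it is $a_i$, $b_i$, $p_i$ or $e$, and there is none in $P_0$. So $\Delta-\{z\}$ is a tier. If $\beta=\lambda$, then $P_D$ is unreachable. The output then ends in $z$ only in $P_0$, so $\Delta$ is a tier. If $\beta=0$, then $f_u^p(\lambda)$ and $f_u^p(u)$ both end in $z$. However, $\mathtt{cont}(0,\lambda)$ begins with $0a_1$, whereas $\mathtt{cont}(0,u)=0e$. So $\Delta$ is not a tier. □

**Lemma 9.** Camouflage

*Let $u$ be a key and $1\le j\le K$.*

1. *If $w$ does not begin with $u_{\le j}$, then $f_u(w)$, possibly $\bot$, is determined by $w$ and $u_{\le j}$.*
2. *In the partial family, any two functions agree wherever both are defined. A pair of $f_u$ whose input begins with $u_{\le j}$ belongs to the functions of all $j$-rivals of $u$.*
3. *In the total family, for $j<K$, a pair of $f_u$ whose input begins with $u_{\le j+1}$ belongs to the functions of all $j$-rivals of $u$, or to those of all $(j+1)$-rivals.*
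4. *Changing $\beta$ changes $f_u$ only at the input $u_{\le K}0$.*

*Proof.* Write $w=vr$, where $v=x_1\cdots x_i$ is the longest prefix of $w$ in $\Gamma^{\le D}$ and $r=r_1\cdots r_t$. Put
$$G(w)=z\,(x_1a_1b_1\pi_1)\cdots(x_ia_ib_i\pi_i)\,(r_1e)\cdots(r_te).$$
The product $\mathrm{in}(q)\,\mathrm{owe}(q)$ is the same on all tracks of a layer. Hence $f_u(w)=G(w)$, except in the following cases:

- $v$ leads to track $A$ and $r=\lambda$. The final $b_i\pi_i$ is omitted.
- $v$ leads to track $B$ and $r$ begins with $\#$. The string $\pi_i$ is omitted.
- In the partial family, $v$ leads to track $P$ and $r=\lambda$. The value is $\bot$.

So $f_u(w)$ depends on $u$ only through the track of $v$. That track is $P$ if $v$ is a prefix of $u$. Otherwise it is the colour of the first position at which $v$ departs from $u$. This proves claim 1. It also shows that if $w$ begins with $u_{\le j}$, then every $j$-rival sends $v$ to the track given by the colour of block $j$.

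In the partial family, every defined value equals the value on track $A$, which gives claim 2. In the total family, the value on track $P$ equals the value on track $B$ if $r=\lambda$, and the value on track $A$ otherwise. Every value is thus the value on track $A$ or on track $B$. Since blocks $j$ and $j+1$ have opposite colours, claim 3 follows.

Finally, $\beta$ only decides whether $v=u_{\le K}0$ leads to track $P$ or track $A$. These tracks give different values only when $r=\lambda$, which proves claim 4. □

Claim 3 hides an example among one of two differently labelled collections. A similar device appears in the one-pass lower bound of Chen et al. (2022).

### 5.2 Proofs of the lower bounds

We now allow learners unlimited computation and fresh random bits at each step. A randomized learner must be correct with probability at least $2/3$ on each stream covered by Definition 3. A learner *uses $m$ bits* on a class if its memory takes at most $2^m$ values on streams for that class. Its characteristic sets may be arbitrarily large.

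The proof adapts round elimination (Miltersen et al., 1998), as used for tree pointer jumping (Chakrabarti et al., 2008; Viola and Wigderson, 2009). We need two standard facts (Cover and Thomas, 2006), with information measured in bits.

- If the variables $V_c$ are independent, then $\sum_cI(M;V_c)\le I(M;(V_c)_c)$, which is at most the entropy of $M$.
- Two distributions at Kullback–Leibler divergence $\delta$ have total variation distance at most $\sqrt{\delta/2}$ (Pinsker's inequality).

**Lemma 10.** Slow progress

*Take the partial family with $K=R$ or the total family with $K=2R$, and let $N=|\Gamma|^g$. A learner that identifies the canonical tiers of this family in $R$ rounds using $m$ bits has $m\ge N/(18K^2)$.*

*Proof.* Regard the learner as a machine with at most $2^m$ memory states. Any update that never occurs on a stream for the family may be redefined to stay within these states. The family is finite, so some $\Lambda\ge D$ bounds the input lengths in all its characteristic sets. Call a pair *short* if its input has length at most $\Lambda$.

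*The stream.* Choose a key $u$ uniformly at random, and let $Y_j=(u_{j+1},\dots,u_K,\beta)$. The stream has $K$ stages. At stage $j$, choose for each $c\in\Gamma^g$ a key
$$u^c=u_{\le j-1}\,c\,V_c.$$
Here $V_{u_j}=Y_j$, and the other remainders $V_c$ are fresh, independent and uniform. Thus $u^{u_j}=u$, and the other keys are $j$-rivals of $u$. The stage has two parts, each presented in increasing order of inputs:

- (i) all short pairs common to the $N$ functions $f_{u^c}$;
- (ii) all short pairs of $f_u$ whose input does not begin with $u_{\le j}$.

Every pair presented belongs to $f_u$. In the partial family, each stage contains all short pairs of $f_u$, by Lemma 9(2). In the total family, stages $2r-1$ and $2r$ together do so. Indeed, a pair missing from part (ii) of stage $2r$ occurs in part (i) of one of these two stages, by Lemma 9(3). The stream therefore has $R$ rounds. By Lemma 8, the final guess reveals $\beta$ with probability at least $2/3$.

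*One stage.* Call a joint distribution of a key $u$ and a memory state $M$ *$j$-blind* if $u$ is uniform and $M$ is independent of $Y_j$ given $u_{\le j}$. Put $\varepsilon=\sqrt{m/(2N)}$. We claim that stage $j$ maps any $(j-1)$-blind distribution to within total variation distance $\varepsilon$ of a $j$-blind one.

Start from a $(j-1)$-blind distribution and condition on $u_{\le j-1}$. The old memory, the block $u_j$ and the $N$ variables $V_c$ are then mutually independent. Part (i) is determined by $u_{\le j-1}$ and $(V_c)_c$. If $M'$ is the memory after part (i), it follows that $(M',(V_c)_c)$ is conditionally independent of $u_j$. Since $Y_j=V_{u_j}$,
$$I(M';Y_j\mid u_{\le j})=\frac1N\sum_cI(M';V_c\mid u_{\le j-1})\le\frac mN.$$
The left side is the divergence of the distribution of $(u,M')$ from the $j$-blind distribution with the same marginal on $(u_{\le j},M')$. By Pinsker's inequality, these distributions are within distance $\varepsilon$.

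Part (ii) depends only on $u_{\le j}$, by Lemma 9(1), so it preserves $j$-blindness. Applying the same random operation to two distributions cannot increase their distance. This proves the claim.

*All stages.* The initial distribution is 0-blind, and each stage is a random operation on $(u,M)$. By the claim and the triangle inequality, the final distribution is within $K\varepsilon$ of a $K$-blind one. Under a $K$-blind distribution, $\beta$ is uniform given $u_{\le K}$ and $M$. Consequently, any rule that predicts $\beta$ from $u_{\le K}$ and the final memory succeeds with probability at most $1/2+K\varepsilon$. Hence $K\varepsilon\ge1/6$, which rearranges to $m\ge N/(18K^2)$. □

**Theorem 2.** *Let $|\Delta|=|\Sigma|+3d$, and consider the OTSL$_2$ functions of depth at most $d$ with $\ell\le5$.*

1. *If $d\ge R+2$, identifying their canonical tiers in $R$ rounds requires at least*
$$\frac{|\Sigma|^{\lfloor(d-2)/R\rfloor}}{18R^2}\ \text{ bits}.$$
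2. *If $|\Sigma|\ge3$ and $d\ge2R+2$, doing so for just the total functions among them requires at least*
$$\frac{(|\Sigma|-1)^{\lfloor(d-2)/(2R)\rfloor}}{72R^2}\ \text{ bits}.$$

*Proof.* Apply Lemmata 8 and 10 with $g=\lfloor(d-2)/K\rfloor$, so that $D+1\le d$. □

**Remark 1.** The bounds for $R=1$ also hold for deterministic learners that need only converge in the limit on every complete presentation of $f$. Suppose that $m$ is below the bound. The last paragraph of the proof of Lemma 10, with $\Lambda=D$, shows that $u_{\le K}$ and the final memory do not determine $\beta$. So two keys differing only in $\beta$ have streams that contain all their short pairs and end in the same memory state. Continue both streams with the same enumeration of the pairs the two functions share. By Lemma 9(4), both presentations are complete. The learner makes the same guesses on their continuations, although the tiers differ.

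**Theorem 3.** *Let $\Sigma=\{0,1\}$. For every $g\ge1$ there is a family of OTSL$_2$ functions with $|\mathcal F|=\Theta(g)$ on which every learner of canonical tiers has a characteristic set of size at least $g(g+1)/4$. This holds for any amount of memory and any number of rounds.*

*Proof.* Take the partial family with $K=1$, whose keys are $x$ and $x0$ for $x\in\{0,1\}^g$. Given $x$ and $1\le i\le g$, let $x'$ be $x$ with its $i$th letter flipped. The functions $f_x$ and $f_{x'0}$ have different canonical tiers and agree wherever both are defined.

One of their characteristic sets must therefore contain an input outside the other function's domain. Otherwise, a stream repeating the union of the two sets would require two different answers. This input is a prefix of the other key but not of its own. It thus has length at least $i$ and first departs from its own key at position $i$.

The key and the input together determine $(x,i)$, so no input is counted twice in the same set. The $2^{g+1}$ characteristic sets consequently have total size at least $2^g\cdot g(g+1)/2$. One of them has size at least $g(g+1)/4$. □

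## 6 Discussion and conclusion

Theorem 1 removes both the totality assumption and the stored sample from the theorem of Burness and McMullin (2021). The dependence of runtime on $|S|$ falls from quadratic to linear, although the suppressed polynomial in the alphabet sizes is larger than theirs. The characteristic set has $\mathcal O(n|\Sigma|^2)$ pairs in place of $\Theta(n|\Sigma|^3)$. For a fixed input alphabet its size is $\mathcal O(|\mathcal F|^2)$, which Theorem 3 shows to be optimal for the class learned here.

Theorems 1 and 2 together give the cost of learning online. For fixed $\Sigma$, the optimal memory for the class in Theorem 2 is $|\Sigma|^{d/R}$, up to factors polynomial in $d$. Polynomial memory is possible exactly when $R=\Omega(d/\log d)$, and the same threshold holds for total functions when $|\Sigma|\ge3$. By Remark 1, a polynomial-memory counterpart of Lambert's (2021) learner cannot exist for OTSL$_2$ functions on arbitrary presentations. The obstacle comes from deep states. The harmony pattern of Section 4.1 has depth 1, and every target of that depth is learned in a single round with $h=2$.

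Several questions remain. For total functions alone, the exponents in our upper and lower memory bounds differ by a constant factor. The lower bound uses rounds that may differ from one another, so it does not cover a learner that rereads one fixed sequence. For $k\ge3$ we recover the function and its domain, but give no efficient way to extract a tier. Finally, Definition 2 requires one tier to govern both the domain and the process. Arbitrary domains cannot be identified from positive data (Gold, 1967), but domains governed by a second, independent tier are a natural next case.
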